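\documentclass[12pt]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\ee}{\varepsilon}
\newcommand{\dint}{\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of the Minimax Rates for Random Tessellation Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60D05; Secondary 62G08}

\begin{abstract}
A random tessellation forest averages regression histograms built on random partitions with oblique cuts. O'Reilly and Tran proved risk bounds for the forests grown from STIT and Poisson hyperplane tessellations, and deduced minimax rates over H\"older classes in the intrinsic dimension of the input. We give a short and elementary proof of these bounds, under the same hypotheses and for both models at once. The size of a cell is controlled by intersecting independent copies of it, the cells are counted one cut at a time, and the first-order bias of a forest is cancelled by pairing each cell with its reflection. The rates then require no Palm calculus, no integral geometry and no large-cell asymptotics.
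\end{abstract}

\maketitle

\section{Introduction}

A random forest \cite{Breiman} predicts by averaging many randomized decision trees. If the partitions behind the trees are drawn independently of the data, the forest is called purely random, and its risk is governed by the geometry of the cells \cite{AG}. Mourtada, Ga\"iffas and Scornet \cite{MGS} analyzed Mondrian forests, whose cells are boxes with an explicit law, and obtained minimax rates in every dimension.

O'Reilly and Tran \cite{OT} removed the restriction to axis-parallel cuts. They treated the stable under iteration (STIT) tessellations of Nagel and Weiss \cite{NW} and Poisson hyperplane tessellations, with any nondegenerate law for the cut directions. For inputs in a $d$-dimensional subspace of $\RR^D$ and a regression function of H\"older smoothness $s$, they obtained the minimax rate $n^{-2s/(d+2s)}$. One tree suffices for $s\le1$. A large forest suffices for $s\le2$, provided that a neighborhood of the boundary is excluded when $s>3/2$. Later work has addressed ridge functions \cite{OReilly}, debiasing in the Mondrian case \cite{CKU}, intensity estimation \cite{BL} and covariate shift \cite{CO}. We are not aware of a shorter proof of the full result than the original one.

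That proof draws on a good deal of stochastic geometry. The diameter of a cell is bounded through the large-cell estimates of Hug and Schneider \cite{HS}. Cells are counted with mean value formulas for the typical cell, and the two models are linked by a comparison theorem of Schreiber and Th\"ale \cite{ST13}. For the bias of a forest, Campbell's formula shows that an averaged kernel has vanishing first moment, and the boundary terms are then estimated with Steiner's formula and the tail of the diameter.

This paper proves the three main theorems of \cite{OT}; see Theorems \ref{t:one} and \ref{t:two}, each of which covers both models. We keep the bias--variance scheme of \cite{AG,MGS,OT} and replace the geometric theory by three observations.

First, the cell of the origin at time $j$ has two descriptions in law. It is the cell at time $1$ shrunk by the factor $j$, and it is the intersection of $j$ independent cells at time $1$. Its radius $\rho$ at time $1$ therefore satisfies
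\[
\PP(\rho>ja)\le\PP(\rho>a)^j,
\]
and so has moments of all orders. Both descriptions are well known, as is the fact that the two models share this cell; see \cite{NW,MN}. We know no reference for the resulting tail bound, though it may be folklore.

Second, a cut along a hyperplane $H$ increases the number of cells meeting a convex set $A$ exactly when the cell being cut meets $A\cap H$. Induction on the dimension of $A$ then gives the mean number of cells. This is the classical way to count the regions of a hyperplane arrangement. Schreiber and Th\"ale \cite{ST11} used such a recursion, together with Crofton's formula, for isotropic STIT tessellations.

Third, the cell of a point has the same law as its reflection in that point. We add the errors made on these two sets \emph{before} taking expectations. The bias of the forest is thereby reduced to a deterministic bound on the second difference $f(x+y)+f(x-y)-2f(x)$, and the boundary contributes a single indicator function. This is the idea of antithetic variates, applied to the usual argument for symmetric kernels. It replaces the longest part of \cite{OT}.

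\subsection*{Organization}
Section \ref{s:prelim} defines the two models, and Section \ref{s:cells} bounds the size and the number of their cells. The risk bounds are stated in Section \ref{s:main} and proved in Section \ref{s:proofs}. Section \ref{s:disc} comments on the scope of the argument. A reader interested only in the rates may skip Section \ref{s:zonoid}, Lemma \ref{l:coeff} and the remarks.

\section{Preliminaries}\label{s:prelim}

Throughout, $W\subset\RR^D$ is a compact convex set with interior points, $\Scal$ is a linear subspace of dimension $d\ge1$ that meets $W$, and $W_\Scal:=W\cap\Scal$. Let $\phi$ be an even probability measure on the unit sphere whose support spans $\RR^D$. Let $\Lambda$ be the measure on hyperplanes obtained from $\phi(\dint u)\,\dint t$ through the parametrization $H(u,t):=\{x:\langle u,x\rangle=t\}$, and write $[A]$ for the set of hyperplanes meeting $A$. Then $\Lambda([A])$ is finite for compact $A$ and is zero for a single point. The measure $\Lambda$ is invariant under translations and under $x\mapsto-x$, and it is homogeneous of degree one under dilations.

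\subsection{STIT and Poisson hyperplane tessellations}
Both models are Markov jump processes $(\Pcal(\lambda))_{\lambda\ge0}$ that start from the single cell $W$. Cells are closed, and a cut replaces a cell by its two closed parts on either side of a hyperplane.

In the \emph{STIT model}, each cell $C$ independently waits an exponential time of rate $\Lambda([C])$ and is then cut by a hyperplane drawn from the normalized restriction of $\Lambda$ to $[C]$. There is no explosion, since the number of cells is dominated by a Yule process of rate $\Lambda([W])$. In the \emph{Poisson hyperplane model}, hyperplanes arrive according to a Poisson process of intensity $\Lambda(\dint H)\,\dint\lambda$, and each one cuts all the cells it meets. The models share the following rule:
\begin{equation}\label{e:rule}
\text{given the past, each cell $C$ is cut by $H\in[C]$ at rate $\Lambda(\dint H)$.}
\end{equation}
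From now on $\Pcal(\lambda)$ denotes either model. A fixed $x\in W$ almost surely lies on no cut, and we write $C_x$ for the unique cell of $\Pcal(\lambda)$ containing it.

\subsection{The associated zonoid and the typical cell}\label{s:zonoid}
The following notions serve only to write the constants of Theorem \ref{t:one} in the form used in \cite{OT}.

The \emph{associated zonoid} $\Pi$ is the convex body with support function $h(\Pi,v)=\frac12\int|\langle u,v\rangle|\,\phi(\dint u)$. Let $P_\Scal$ be the orthogonal projection onto $\Scal$, and set
\[
\Pi_\Scal:=P_\Scal\Pi,\qquad h_{\min}:=\min\{h(\Pi_\Scal,v):v\in\Scal,\ \|v\|=1\}>0.
\]
The traces of the cells on $\Scal$ evolve by the same construction, driven by the image $\Lambda_\Scal$ of $\Lambda$ under $H\mapsto H\cap\Scal$. This measure has associated zonoid $\Pi_\Scal$, because the hyperplanes meeting a segment from $0$ to $v\in\Scal$ have mass $2h(\Pi_\Scal,v)$. We recall two textbook facts on zonoids \cite[Sections 3.5 and 5.3]{Schneider}. The body $\Pi_\Scal$ determines $\Lambda_\Scal$, and its intrinsic volumes are
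\begin{equation}\label{e:zonoid}
V_k(\Pi_\Scal)=\EE[\Delta_k]/k!,\qquad 0\le k\le d.
\end{equation}
Here $\Delta_k$ is the $k$-volume of the parallelepiped spanned by $P_\Scal u_1,\dots,P_\Scal u_k$, the $u_i$ are independent with law $\phi$, and $\Delta_0=1$. We write $\kappa_k$ for the volume of the unit ball of $\RR^k$.

In law, $\Pcal(\lambda)$ is the restriction to $W$ of a stationary tessellation of $\RR^D$ that does not depend on $W$; for the STIT model this is \cite[Theorem 1]{NW}. Consider the tessellation it induces on $\Scal$ at time $1$. Its \emph{intensity} $\gamma$ and \emph{typical cell} $T$ are defined, the latter up to translation, by
\begin{equation}\label{e:typical}
\EE\sum_C g(C)=\gamma\,\EE\int_\Scal g(T+y)\,\dint y
\end{equation}
for measurable $g\ge0$ \cite[Section 4.1]{SW}. The \emph{mixed volumes} of compact convex sets in $\Scal$ are defined by the expansion $\vol_d(\lambda A+T)=\sum_{k=0}^d\binom dk\lambda^kV(A[k],T[d-k])$.

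\section{Size and Number of the Cells}\label{s:cells}

\subsection{Radius of the zero cell}
Take a Poisson process of hyperplanes with intensity $\lambda\Lambda$, and for each of them the closed half-space containing the origin. Let $Z_\lambda$ be the intersection of $\Scal$ with these half-spaces, and let $\rho_\lambda:=\sup_{z\in Z_\lambda}\|z\|$. The symmetries of $\Lambda$ give
\begin{equation}\label{e:sym}
Z_\lambda\stackrel{d}{=}-Z_\lambda\stackrel{d}{=}\lambda^{-1}Z_1.
\end{equation}

\begin{lemma}\label{l:radius}
For $x\in W_\Scal$ we have $C_x\cap\Scal\stackrel{d}{=}(x+Z_\lambda)\cap W$. The set $Z_\lambda$ is almost surely a compact convex neighborhood of $0$ in $\Scal$, and for every $q>0$,
\[
\EE[\rho_\lambda^q]=m_q\lambda^{-q},\qquad\text{where } m_q:=\EE[\rho_1^q]<\infty.
\]
\end{lemma}

\begin{proof}
In the Poisson model, the first claim is the translation invariance of $\Lambda$. By \eqref{e:rule}, the cell containing $x$ is a Markov jump process with the same bounded rates in both models. So the claim holds for the STIT model too.

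Write the hyperplanes defining $Z_\lambda$ as $H(u_i,t_i)$ with $0<t_1<t_2<\cdots$. Then $Z_\lambda$ contains the ball of radius $t_1$ in $\Scal$. The $u_i$ are independent with law $\phi$, hence almost surely dense in its support. If $Z_\lambda$ were unbounded, it would contain a ray from $0$, whose direction $v$ would satisfy $\langle u_i,v\rangle\le0$ for all $i$. This is impossible, as the support of $\phi$ is symmetric and spans $\RR^D$.

We may thus choose $a>0$ with $\PP(\rho_1>a)\le1/2$. For an integer $j\ge1$, superposing $j$ Poisson processes realizes $Z_j$ as the intersection of $j$ independent copies of $Z_1$. If the intersection has radius greater than $a$, so does every copy. By \eqref{e:sym},
\begin{equation}\label{e:tail}
\PP(\rho_1>ja)=\PP(\rho_j>a)\le\PP(\rho_1>a)^j\le2^{-j}.
\end{equation}
Hence $m_q<\infty$, and the dependence on $\lambda$ follows from \eqref{e:sym}.
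\end{proof}

\subsection{Number of cells meeting a convex set}
For a compact convex set $A\subset W$, let $N_\lambda(A)$ be the number of cells of $\Pcal(\lambda)$ that meet $A$. Put $a_0(A):=1_{\{A\ne\emptyset\}}$ and
\[
a_k(A):=\frac1{k!}\,\Lambda^{\otimes k}\{(H_1,\dots,H_k):A\cap H_1\cap\dots\cap H_k\ne\emptyset\}\le\frac{\Lambda([A])^k}{k!}.
\]

\begin{lemma}\label{l:count}
For every compact convex $A\subset W$, we have $\EE[N_\lambda(A)]=\sum_{k=0}^{\dim A}a_k(A)\lambda^k$.
\end{lemma}

\begin{proof}
We use induction on $\dim A$, starting from the empty set, for which both sides vanish. Let $A\neq\emptyset$. Cutting a cell $C$ by $H$ raises the count by one if $H$ meets the convex set $C\cap A$, and otherwise leaves it unchanged. So \eqref{e:rule} gives
\[
\EE[N_\lambda(A)]=1+\int_0^\lambda\EE\sum_{C\in\Pcal(t)}\Lambda([C\cap A])\,\dint t
=1+\int_0^\lambda\!\!\int\EE[N_t(A\cap H)]\,\Lambda(\dint H)\,\dint t.
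\]
Almost every $H$ misses a given point of $A$, and then $\dim(A\cap H)<\dim A$. Iterating this also shows that $a_k$ vanishes on sets of dimension less than $k$. Now insert the formula for $A\cap H$ and use $\int a_k(A\cap H)\,\Lambda(\dint H)=(k+1)a_{k+1}(A)$, which is Fubini's theorem.
\end{proof}

Integrating out the positions of the hyperplanes gives, for $k\ge1$,
\begin{equation}\label{e:ak}
a_k(A)=\frac1{k!}\,\EE[\vol_k(U_kA)],\qquad U_kx:=(\langle u_1,x\rangle,\dots,\langle u_k,x\rangle),
\end{equation}
where the $u_i$ are independent with law $\phi$.

\begin{example}
Let $\phi$ be uniform on $\pm e_1,\dots,\pm e_D$ and let $A=[0,1]^D$. Then $\vol_k(U_kA)$ is $1$ if the $u_i$ lie on distinct axes and $0$ otherwise. Thus $\EE[N_\lambda(A)]=(1+\lambda/D)^D$, which is the Mondrian count of \cite[Proposition 2]{MGS} up to the unit of time.
\end{example}

The rates use only the degree of the polynomial in Lemma \ref{l:count}. The next lemma expresses its coefficients in the language of \cite{OT}. The expansion of \eqref{e:typical} in the second half of the proof is the one made there.

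\begin{lemma}\label{l:coeff}
Let $A\subset\Scal$ be nonempty, compact and convex, with $\diam A\le2R$. For $0\le k\le d$,
\[
a_k(A)=\vol_d(\Pi_\Scal)\binom dk\EE[V(A[k],T[d-k])]\le\kappa_kR^kV_k(\Pi_\Scal).
\]
\end{lemma}

\begin{proof}
On $\Scal$, the map $U_k$ is the orthogonal projection onto the span of $P_\Scal u_1,\dots,P_\Scal u_k$, followed by a linear map that multiplies $k$-volumes by $\Delta_k$. The projection of $A$ has diameter at most $2R$, so its $k$-volume is at most $\kappa_kR^k$ by the isodiametric inequality. The upper bound on $a_k(A)$ follows from \eqref{e:ak} and \eqref{e:zonoid}. For $k=d$, the same formulas give $a_d(A)=\vol_d(\Pi_\Scal)\vol_d(A)$.

Now count cells in the tessellation of the whole space, to which Lemma \ref{l:count} applies by taking $W$ large. By the symmetries of $\Lambda$ and \eqref{e:typical},
\[
\EE[N_\lambda(A)]=\EE[N_1(-\lambda A)]=\gamma\,\EE[\vol_d(\lambda A+T)]=\gamma\sum_{k=0}^d\binom dk\lambda^k\,\EE[V(A[k],T[d-k])].
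\]
Compare coefficients with Lemma \ref{l:count}. The leading one, for a ball $A$, shows that $\gamma=\vol_d(\Pi_\Scal)$.
\end{proof}

\section{Main results}\label{s:main}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $W\times\RR$, with $\EE[Y|X]=f(X)$ and $\Var(Y|X)\le\sigma^2$. Let $\mu$ be the law of $X$ and $K$ its support. We assume that $X$ has \emph{intrinsic dimension} $d$, in the sense that $K\subset\Scal$.

Draw $\Pcal(\lambda)$ independently of these variables. The \emph{tree estimator} $\hat f(x)$ is the mean of those $Y_i$ for which $X_i\in C_x$, and is $0$ if there are none. The \emph{forest estimator} $\hat f_{\lambda,n,M}$ is the average of $M$ tree estimators built from the same data and independent tessellations.

For $\beta\in(0,1]$, we write $f\in\mathcal C^{0,\beta}(L)$ if $|f(x)-f(y)|\le L\|x-y\|^\beta$ on $W$. We write $f\in\mathcal C^{1,\beta}(L)$ if $\|\nabla f\|\le L$ and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\beta$ on $W$. (Bounding the partial derivatives separately changes $L$ by a factor of at most $\sqrt D$.) Set $\tau^2:=\sigma^2+\|f\|_\infty^2$.

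The first theorem makes no further assumption on $\mu$.

\begin{theorem}\label{t:one}
Let $f\in\mathcal C^{0,\beta}(L)$. There is a constant $c$, depending only on $\beta$ and $\Pi_\Scal$, such that in both models, for all $\lambda>0$ and $n,M\ge1$,
\[
\EE[(\hat f_{\lambda,n,M}(X)-f(X))^2]\le\frac{cL^2}{(\lambda h_{\min})^{2\beta}}+\frac{2\tau^2\vol_d(\Pi_\Scal)}{n}\sum_{k=0}^d\binom dk\lambda^k\,\EE[V(W_\Scal[k],T[d-k])].
\]
If $\diam W\le2R$, the last term is at most $\frac{2\tau^2}{n}\sum_{k=0}^d\lambda^kR^k\kappa_kV_k(\Pi_\Scal)$.
\end{theorem}

The second theorem shows the effect of averaging. For convex $K$ of dimension $d$, let $r_K$ be its inradius and let $K_\ee:=\{x\in K:\operatorname{dist}(x,\partial K)\ge\ee\}$, both taken within $\Scal$.

\begin{theorem}\label{t:two}
Suppose that $K$ is convex of dimension $d$ and that $\mu$ has a positive Lipschitz density on $K$. Let $f\in\mathcal C^{1,\beta}(L)$ and $0\le\ee<r_K$. In both models, for all $\lambda>0$ and $n,M\ge1$,
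\[
\EE[(\hat f_{\lambda,n,M}(X)-f(X))^2\mid X\in K_\ee]\le c'\left(\frac{L^2}{\lambda^2M}+\frac{L^2}{\lambda^{2+2\beta}}+\frac{L^2}{\lambda^3}1_{\{\ee=0\}}+\frac{\tau^2(1+\lambda)^d}{n}\right),
\]
where $c'$ depends only on $\phi$, $W$, $\mu$, $\beta$ and $\ee$. The case $\ee=0$ is the unconditional risk.
\end{theorem}

\begin{corollary}\label{c:rates}
In the setting of Theorem \ref{t:one}, put $s=\beta$. In the setting of Theorem \ref{t:two}, put $s=1+\beta$ if $\ee>0$ and $s=\min\{1+\beta,3/2\}$ if $\ee=0$. Choose $\lambda_n\asymp(L^2n)^{1/(d+2s)}$ and, when $s>1$, choose $M_n\gtrsim\lambda_n^{2s-2}$. As $n\to\infty$, the corresponding risk is
\[
O\big(L^{2d/(d+2s)}\,n^{-2s/(d+2s)}\big).
\]
\end{corollary}

Indeed, each bound is then $O(L^2\lambda_n^{-2s}+\lambda_n^d/n)$, with $\tau$ absorbed in the constant. This is the minimax rate for smoothness $s$ in dimension $d$ \cite[Theorem 3.2]{GKKW}.

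\begin{remark}
These statements contain Theorems 11, 13 and 16 and Corollaries 12 and 14 of the arXiv version of \cite{OT}, with $2\tau^2$ in place of the larger factor $5\|f\|_\infty^2+2\sigma^2$. Our route also settles two small points in that version. A set of diameter $2R$ need not fit in a ball of radius $R$, so the comparison with a ball needs an argument, which Lemma \ref{l:coeff} supplies. Also, empty cells keep a tree from being conditionally unbiased for its cell averages, so we use an inequality in \eqref{e:forest} instead of an exact decomposition.
\end{remark}

\begin{remark}\label{r:constant}
The dependence of $c$ on $D$ is left open in \cite{OT}. Although the theorems do not need it, one can take $c=(24d^4)^\beta$. To see this we make $a$ explicit in \eqref{e:tail}, using a Poisson version of the sampling lemma of G\"artner and Welzl \cite{GW}.

Order $\Scal$ lexicographically in an orthonormal basis with first vector $v$, and let $z$ be the largest point of $Z_1$. Call a hyperplane of the Poisson process $\eta$ defining $Z_1$ \emph{essential} if deleting it admits a larger point. Suppose that $d+1$ hyperplanes are essential. Consider their half-spaces in $\Scal$, together with the convex set of points larger than $z$ that lie in all the other half-spaces. Any $d+1$ of these $d+2$ sets intersect, so all of them do by Helly's theorem, contradicting the choice of $z$. Thus at most $d$ hyperplanes are essential. A newly added hyperplane is essential exactly when it cuts off $z$. Mecke's formula $\EE\sum_{H\in\eta}g(H,\eta)=\int\EE[g(H,\eta\cup\{H\})]\Lambda(\dint H)$ \cite[Section 3.2]{SW} therefore gives
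\[
d\ge\EE[2h(\Pi_\Scal,z)]\ge2h_{\min}\,\EE[h(Z_1,v)].
\]
Summing over the $2d$ signed vectors of an orthonormal basis yields $m_1\le d^2/h_{\min}$, so $a=2d^2/h_{\min}$ is admissible. Then \eqref{e:tail} gives $m_2\le a^2\sum_{j\ge1}j^22^{-j}=6a^2$, and the constant $c=m_{2\beta}h_{\min}^{2\beta}$ found below is at most $(m_2h_{\min}^2)^\beta\le(24d^4)^\beta$.
\end{remark}

\section{Proofs}\label{s:proofs}

By Fubini's theorem, the cuts almost surely have $\mu$-measure zero. For $x\in K$, let $\bar f(x)$ be the $\mu$-average of $f$ over $C_x$. For a compact convex neighborhood $B$ of $0$ in $\Scal$, define
\[
e_B(x):=\frac1{\mu(x+B)}\int_{x+B}(f(z)-f(x))\,\mu(\dint z).
\]
The denominator is positive because $x$ lies in the support of $\mu$. Since $\mu$ is carried by $W_\Scal$, Lemma \ref{l:radius} shows that for each $x\in K$,
\begin{equation}\label{e:window}
\bar f(x)-f(x)\stackrel{d}{=}e_{Z_\lambda}(x).
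\end{equation}

\subsection{Variance bound}
This is the standard estimate for a regression histogram; compare \cite[Chapter 4]{GKKW} and \cite{AG}.

\begin{lemma}\label{l:var}
We have $\EE[(\hat f(X)-\bar f(X))^2]\le2\tau^2\,\EE[N_\lambda(W_\Scal)]/n$.
\end{lemma}

\begin{proof}
Fix the tessellation and a cell of mass $q>0$, and let $J\sim\mathrm{Binomial}(n,q)$ be the number of $X_i$ in it. Given $J\ge1$, the value of $\hat f$ on the cell is the average of $J$ independent variables with mean $\bar f$ and variance at most $\tau^2$. If $J=0$, the squared error is $\bar f^2\le\tau^2$. In either case the conditional mean squared error is at most $2\tau^2/(J+1)$. Since
\[
\EE\Big[\frac1{J+1}\Big]=\int_0^1(1-q+qt)^n\,\dint t\le\frac1{nq},
\]
the cell, weighted by its mass, contributes at most $2\tau^2/n$. Every cell of positive mass meets $W_\Scal$.
\end{proof}

\subsection{Proof of Theorem \ref{t:one}}
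By convexity of the square, it suffices to treat $M=1$. Given the tessellation and the data, $\hat f-\bar f$ is constant on each cell, and is therefore orthogonal to $\bar f-f$ in $L^2(\mu)$. The H\"older condition gives $|e_{Z_\lambda}(x)|\le L\rho_\lambda^\beta$. By \eqref{e:window} and Lemmas \ref{l:radius}, \ref{l:var} and \ref{l:count},
\[
\EE[(\hat f(X)-f(X))^2]\le\frac{L^2m_{2\beta}}{\lambda^{2\beta}}+\frac{2\tau^2}{n}\sum_{k=0}^da_k(W_\Scal)\lambda^k.
\]
Lemma \ref{l:coeff} puts the sum in the two stated forms. Finally, take $c:=m_{2\beta}h_{\min}^{2\beta}$. It depends only on $\beta$ and $\Pi_\Scal$, because $\Lambda_\Scal$ determines the law of $Z_1$. \qed

\subsection{Proof of Theorem \ref{t:two}}
Let the density $p$ of $\mu$ have Lipschitz constant $\ell$ on $K$, with $0<p_0\le p\le p_1$ there. We write $\lesssim$ for inequality up to a factor depending only on $\phi,W,\mu,\beta,\ee$. The main step is deterministic.

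\begin{lemma}\label{l:reflect}
Let $B$ be a compact convex neighborhood of $0$ in $\Scal$, and let $r:=\max_{y\in B}\|y\|$. Then $\mu(K\setminus K_r)\lesssim r$, and for every $x\in K$,
\[
|e_B(x)+e_{-B}(x)|\lesssim Lr^{1+\beta}+Lr\,1_{\{x\notin K_r\}}.
\]
\end{lemma}

\begin{proof}
Let $o$ be the center of a largest ball in $K$, and put $\theta:=r/r_K$. If $\theta\le1$, convexity gives $(1-\theta)K+\theta o\subset K_r$. Since $1-(1-\theta)^d\le d\theta$, we get $\mu(K\setminus K_r)\le p_1\vol_d(K)\,d\theta$. This bound is trivial for $\theta>1$.

We always have $|e_{\pm B}(x)|\le Lr$, which settles the case $x\notin K_r$. Let $x\in K_r$, so that $x\pm B\subset K$ and $r\le r_K$. With $y$ uniform on $B$,
\[
e_{\pm B}(x)=\EE\big[(f(x\pm y)-f(x))\,w_\pm(y)\big],\qquad w_\pm(y):=\frac{p(x\pm y)}{\EE[p(x\pm y)]}.
\]
As $|w_\pm-1|\le2\ell r/p_0$, replacing both weights by $1$ changes $e_B(x)+e_{-B}(x)$ by at most $4\ell Lr^2/p_0\lesssim Lr^{1+\beta}$. What remains is the expectation of
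\[
f(x+y)+f(x-y)-2f(x)=\int_0^1\langle\nabla f(x+ty)-\nabla f(x-ty),y\rangle\,\dint t,
\]
which is at most $2Lr^{1+\beta}$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:two}]
Let $b(x):=\EE[\bar f(x)]-f(x)$, and let $\bar f_M$ be the average of the $M$ independent copies of $\bar f$ belonging to the trees. Split $\hat f_{\lambda,n,M}-f$ into $\hat f_{\lambda,n,M}-\bar f_M$ and $\bar f_M-f$. Using convexity for the first part and independence for the second, we get for $x\in K$
\begin{equation}\label{e:forest}
\tfrac12\,\EE[(\hat f_{\lambda,n,M}(x)-f(x))^2]\le\EE[(\hat f(x)-\bar f(x))^2]+\frac{\Var\bar f(x)}{M}+b(x)^2.
\end{equation}
We integrate this over $K_\ee$ with respect to $\mu$. The first term contributes $\lesssim\tau^2(1+\lambda)^d/n$ by Lemmas \ref{l:var} and \ref{l:count}. The second is at most $L^2m_2/(\lambda^2M)$, by \eqref{e:window} and the bound $|e_{Z_\lambda}(x)|\le L\rho_\lambda$.

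For the third term, \eqref{e:window} and \eqref{e:sym} give $2b(x)=\EE[e_{Z_\lambda}(x)+e_{-Z_\lambda}(x)]$. Write $\rho=\rho_\lambda$. By Lemma \ref{l:reflect} and Jensen's inequality,
\[
\int_{K_\ee}b^2\,\dint\mu\lesssim L^2\,\EE\big[\rho^{2+2\beta}+\rho^2\mu(K_\ee\setminus K_\rho)\big].
\]
If $\ee>0$, then $\mu(K_\ee\setminus K_\rho)\le1_{\{\rho>\ee\}}\le(\rho/\ee)^{2\beta}$. If $\ee=0$, then $\mu(K\setminus K_\rho)\lesssim\rho$ by Lemma \ref{l:reflect}. Lemma \ref{l:radius} now gives
\[
\int_{K_\ee}b^2\,\dint\mu\lesssim\frac{L^2}{\lambda^{2+2\beta}}+\frac{L^2}{\lambda^3}1_{\{\ee=0\}}.
\]
It remains to divide by $\mu(K_\ee)$, which is positive because $\ee<r_K$.
\end{proof}

\section{Discussion and Future Work}\label{s:disc}

The rates were derived from the rule \eqref{e:rule} alone. They do not depend on how the cuts of different cells are coupled, which is why the STIT and Poisson hyperplane models need no separate treatment. The statistical part of the argument uses even less. It needs $O(\lambda^d)$ cells on average, and it needs the cell of $x$ to be distributed as $x+Z/\lambda$ within the domain, where $Z$ is symmetric in law and its radius has a finite fourth moment.

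Two questions remain. The constant in Remark \ref{r:constant} is free of the ambient dimension, but we have not tried to optimize its growth in $d$. Also, Lemma \ref{l:reflect} uses the flatness of the support, since reflection in $x$ must preserve $\Scal$. It would be interesting to know whether an approximate reflection gives Theorem \ref{t:two} for inputs on a smooth submanifold.

\end{document}
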